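\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hpsi}{\hat{\boldsymbol{\psi}}}
\newcommand{\spsi}{\boldsymbol{\psi}^*}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\pto}{\xrightarrow{\ \mathrm{p}\ }}
\newcommand{\dto}{\xrightarrow{\ \mathrm{d}\ }}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Direct Proof of Asymptotic Normality\\
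in Causal Network Meta-Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boughdiri, Andrade, Berenfeld and Josse estimate the absolute effect of each
treatment in a network of trials by averaging its observed event rates. Their
main theorem asserts that this estimator is asymptotically normal and that its
empirical covariance is consistent. We obtain both assertions from one
observation: given the study sizes, the trial summaries are independent bounded
vectors. There is no need to separate within-study from between-study error, or
to compute a within-study variance.

The statement requires a convention for planned arms that receive no patient. If
every planned arm reports a rate, as the original proof presumes, we prove the
theorem in its full asymptotic regime. If empty arms are discarded, the theorem
as printed can fail. The same argument then gives the correct centering and a
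necessary and sufficient condition for the printed conclusion.
\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
A network meta-analysis (NMA) pools trials that each test some of the treatments
available for a condition. Building on \citet{berenfeld}, \citet{babj} specify a
target population and a target response function for such a synthesis. They show
that the resulting causal effects can be estimated by unweighted arm-level
averages. The confidence intervals rest on their Proposition~6, which covers
networks with both population heterogeneity and center effects. Their pairwise
Proposition~4 is a special case.

The original proof runs through four linked appendices. It conditions on the
event that no arm is empty and splits the error into within-study and
between-study parts. The first part is bounded using binomial variances and an
inverse moment of the arm sizes. The central limit theorem is applied to the
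second, and the decomposition is then adapted to incomplete networks. No argument
is given there for the consistency of the covariance estimator.

\paragraph{Contributions and organization of the paper.}
We work with the observed trial summaries directly. Conditionally on the study
sizes they are independent and bounded, so their sum is approximately Gaussian.
Large studies are needed only to identify the limiting moments, and bounded
convergence does this without any rate. This removes the conditioning event, the
error decomposition, the variance and inverse-moment calculations, and the
preliminary pairwise case. It also makes the uniform lower bound on the
assignment probabilities unnecessary, and it yields the consistency of the
covariance estimator along the way.

Section~\ref{sec:reminders} recalls the model. Section~\ref{sec:filled} states
the theorem when all planned arms report a rate. Section~\ref{sec:dropped}
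determines exactly when it remains true if empty arms are discarded, and gives an
example in which it does not. The whole proof of the theorem is
Appendix~\ref{app:main}. The other appendices concern discarded arms only.

\paragraph{Related works.}
The model, the estimators, the identification formula and the statement we prove
are due to \citet{babj}. We also keep their last step, which handles the random
denominators by Slutsky's lemma. Treating a whole trial as one observation is an
old idea. \citet{shuster2010} and \citet{shuster2012} use it for unweighted
pairwise meta-analysis of randomly sampled trials, and it underlies the
ultimate-cluster variance estimator of survey sampling \citep{hansen}. Our
characteristic-function calculation is the textbook proof of the central limit
theorem for independent summands \citep[Section~3.4]{durrett}. What we add is the
use of these ideas in the present model, where study sizes are dependent and may
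be very unequal, and the analysis of empty arms.

Among recent limit theorems with a growing number of studies, \citet{zou} treat
precision-weighted random-effects estimators, including multi-arm networks.
\citet{guerre} treat averages with estimated weights over groups of comparable
size, where bias terms limit the number of groups. We know of no proof of the
result considered here other than the original one.

\section{Reminders on causal network meta-analysis}\label{sec:reminders}

\subsection{Model and estimand}

\paragraph{Hierarchical model.}
Fix a finite set $\cA$ of treatments. A study is described by a triple
$(P,\mu,e)$: a distribution $P$ on a covariate space $\cX$, a response function
$\mu:\cA\times\cX\to[0,1]$, and a probability vector $e=(e^a)_{a\in\cA}$. As
usual, $\mu(a,x)$ is jointly measurable in $x$ and the underlying randomness. The
triples $(P_k,\mu_k,e_k)$, $k\in[K]$, are i.i.d.\ with a fixed law $\Pi$.

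Given the triples, $n$ patients are drawn independently. Each receives a study
label $H$ from a deterministic distribution on $[K]$. Given $H=k$, the patient
has covariates $X\sim P_k$ and potential outcomes
$Y^a\mid X\sim\mathrm{Ber}(\mu_k(a,X))$. The treatment $A\sim e_k$ is drawn
independently of these, and $Y=Y^A$ is recorded. The outcomes in arm $a$ of study
$k$ are therefore Bernoulli variables with mean
\[
\psi_k^a:=\int\mu_k(a,x)\,P_k(\mathrm dx).
\]
Let $n_k$ be the number of these $n$ patients with $H=k$, and let
$\eta_K:=\min_k\bbP(H=k)$. We omit the index $k$ for a generic draw from $\Pi$.
We call arm $a$ \emph{planned} if $e^a>0$, and write $M^a:=\ind\{e^a>0\}$ and
$p^a:=\E M^a$. The following are Assumptions~11 and~12 of \citet{babj}.

\begin{ass}[Positivity]\label{ass:pos}
For some $\ve>0$ and all $a\in\cA$, we have $p^a>0$, and $e^a\ge\ve$ almost
surely on $\{e^a>0\}$.
\end{ass}

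\begin{ass}[Independence]\label{ass:ind}
For each $a\in\cA$, the three random elements $M^a$, $P$, $\mu$ are independent.
\end{ass}

\paragraph{The targeted estimand.}
Put $P^*:=\E P$ and $\mu^*:=\E\mu$. The target $\spsi$ has coordinates
$\psi^{*a}:=\int\mu^*(a,x)\,P^*(\mathrm dx)$. Since $P$ and $\mu$ are
independent, Fubini's theorem gives $\E\psi^a=\psi^{*a}$. Since $M^a$ is
independent of $\psi^a$,
\begin{equation}\label{eq:W}
W^a:=M^a(\psi^a-\psi^{*a})\qquad\text{satisfies}\qquad\E W^a=0.
\end{equation}
The limiting covariance will be
\[
\Sigma:=Q\Gamma Q,\qquad\text{where}\quad
\Gamma:=\E[WW^\top]\quad\text{and}\quad Q:=\diag(1/p^a).
\]
It is allowed to be singular.

\subsection{Estimation}

Let $\cK^a$ be the set of studies with at least one patient in arm $a$. For
$k\in\cK^a$, let $\hat\psi_k^a$ be the observed event rate in that arm. The
estimators $\hpsi$ and $\hat\Sigma$ of \citet{babj} have entries
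\begin{equation}\label{eq:est}
\hat\psi^a:=\frac1{|\cK^a|}\sum_{k\in\cK^a}\hat\psi_k^a,
\qquad
\hat\Sigma^{ab}:=\frac{K}{|\cK^a|\,|\cK^b|}\sum_{k\in\cK^a\cap\cK^b}
(\hat\psi_k^a-\hat\psi^a)(\hat\psi_k^b-\hat\psi^b).
\end{equation}
We will see that $|\cK^a|/K\pto p^a>0$, so the values given to ratios when
$\cK^a=\emptyset$ do not matter.

\paragraph{Empty arms.}
A planned arm may receive none of the $n$ patients. \citet{babj} define $\cK^a$
through the observed counts in their Section~4, but identify it with
$\{k:e_k^a>0\}$ in their Appendix~A.4. The condition $n\eta_K\to\infty$ does not
make these sets agree with high probability when $K$ grows. We therefore treat
both readings.
\begin{itemize}[noitemsep]
\item \emph{Filled arms.} Every planned arm reports a rate, so that
$\cK^a=\{k:e_k^a>0\}$. To make this well defined, an empty planned arm is given
one extra patient drawn from its own study, who is not counted in $n_k$.
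\item \emph{Discarded arms.} An empty arm is left out of \eqref{eq:est}.
\end{itemize}
On a dataset with no empty planned arm, the two conventions coincide.

\section{Asymptotic normality in causal network meta-analysis}

\subsection{Causal NMA with filled arms}\label{sec:filled}

The next statement is Proposition~6 of \citet{babj}, with $\cK^a$ read as in its
original proof.

\begin{prp}\label{prp:main}
Suppose that Assumptions~\ref{ass:pos} and~\ref{ass:ind} hold, that $K\to\infty$
and that $n\eta_K\to\infty$. With filled arms,
\[
\sqrt K(\hpsi-\spsi)\dto\cN(0,\Sigma)
\qquad\text{and}\qquad\hat\Sigma\pto\Sigma.
\]
\end{prp}

The proof is in Appendix~\ref{app:main}. Taking $\cA=\{0,1\}$ and $M^0=M^1=1$
gives the pairwise result, and smooth contrasts follow by the $\Delta$-method.

\begin{rem}
From Assumption~\ref{ass:pos}, the proof uses only $p^a>0$. The constant $\ve$,
on which the original within-study bound depends, plays no role here or in
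Proposition~\ref{prp:dropped}.
\end{rem}

\subsection{Causal NMA with discarded arms}\label{sec:dropped}

Discarding empty arms changes the centering and nothing else. With $0^0=1$,
define
\begin{equation}\label{eq:beta}
\beta^a:=\frac1{|\cK^a|}\sum_{k=1}^K\delta^a(n_k),
\qquad\text{where}\quad\delta^a(m):=-\E\big[(1-e^a)^mW^a\big].
\end{equation}

\begin{prp}\label{prp:dropped}
Under the assumptions and in the regime of Proposition~\ref{prp:main}, with
discarded arms, we have $\hpsi\pto\spsi$, $\hat\Sigma\pto\Sigma$ and
\[
\sqrt K(\hpsi-\spsi-\bbeta)\dto\cN(0,\Sigma).
\]
Moreover, $\sqrt K(\hpsi-\spsi)\dto\cN(0,\Sigma)$ if and only if
$\sqrt K\bbeta\pto0$.
\end{prp}

The proof is in Appendix~\ref{app:dropped}. The following sufficient conditions
are verified in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:suff}
In the setting of Proposition~\ref{prp:dropped}, each of the following implies
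$\sqrt K(\hpsi-\spsi)\dto\cN(0,\Sigma)$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $e^a$ is independent of $\psi^a$ for every $a$;
\item the number $D$ of empty planned arms satisfies $D/\sqrt K\pto0$;
\item $\sqrt K\exp(-\ve n\eta_K)\to0$.
\end{enumerate}
\end{cor}

Condition~(ii) includes the case $\bbP(D=0)\to1$, on which the original argument
relies. Some condition is needed, and (iii) cannot be weakened as a growth
condition, as the example in Appendix~\ref{app:sharp} shows.

\begin{prp}\label{prp:sharp}
For each $\ve\in(0,1/2)$ there is a law $\Pi$, with $\cA=\{0,1\}$, that satisfies
Assumptions~\ref{ass:pos} and~\ref{ass:ind} with this $\ve$ and has the following
property. If $H$ is uniform, $K\to\infty$, $n/K\to\infty$ and empty arms are
discarded, then
\[
\sqrt K(\hpsi-\spsi)\dto\cN(0,\Sigma)
\quad\Longleftrightarrow\quad\sqrt K\exp(-\ve n/K)\to0.
\]
For $\ve=1/4$ and $n=\lceil K\log K\rceil$, we have
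$\sqrt K(\hat\psi^1-\psi^{*1})\to-\infty$ in probability.
\end{prp}

\paragraph{Link with missing data.}
Assumption~\ref{ass:ind} makes the decision to plan an arm uninformative about
its risk. It still lets the share of patients sent to that arm depend on the
risk. Arms with a small share are more often empty, so discarding them selects on
risk. The shift $\bbeta$ measures this selection.

\section{Conclusion}

Inference for the arm-level estimator follows from the independence and
boundedness of the trial summaries, given the study sizes. Empty arms affect only
the mean of those summaries. Their effect is exponentially small in the expected
arm size, so it should not matter for trials of ordinary size. It must still be
accounted for in a theorem that lets study sizes grow arbitrarily slowly.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prp:main}}\label{app:main}

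Summarize study $k$ by $I_k^a:=\ind\{k\in\cK^a\}$ and
$Z_k^a:=I_k^a(\hat\psi_k^a-\psi^{*a})\in[-1,1]$, read as $0$ when $I_k^a=0$. Then
\begin{equation}\label{eq:ratio}
\sqrt K(\hpsi-\spsi)=\hat QS,\qquad\text{where}\quad
\hat Q:=\diag(K/|\cK^a|),\quad S:=\frac1{\sqrt K}\sum_{k=1}^KZ_k.
\end{equation}
Draw one study from $\Pi$ with an infinite sequence of patients, and let
$(I(m),Z(m))$ be the summary it would report on stopping after $m$ of them. The
strong law of large numbers, applied given the triple, shows that
$(I(m),Z(m))\to(M,W)$ almost surely. The study labels are independent of the
triples. Hence, \emph{given $\bn:=(n_1,\dots,n_K)$, the summaries $(I_k,Z_k)$ are
independent, and the $k$-th has the law of $(I(m),Z(m))$ at $m=n_k$.}

\paragraph{Consistency.}
Each $n_k$ is binomial with mean at least $n\eta_K$, so Chebyshev's inequality
gives $\bbP(n_k<n\eta_K/2)\le4/(n\eta_K)\to0$. For any real sequence $g(m)$ with
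a finite limit, it follows that
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=1}^Kg(n_k)\longrightarrow\lim_{m\to\infty}g(m)\qquad\text{in }L^1.
\end{equation}
For continuous $f$, the average $K^{-1}\sum_kf(I_k,Z_k)$ has variance $O(1/K)$
given $\bn$. Its conditional mean tends to $\E f(M,W)$, by bounded convergence
and \eqref{eq:avg} with $g(m)=\E f(I(m),Z(m))$. In particular,
\[
\frac{|\cK^a|}K\pto p^a,\qquad
\frac1K\sum_kZ_k\pto0,\qquad
\frac1K\sum_kZ_kZ_k^\top\pto\Gamma.
\]
Thus $\hat Q\pto Q$ and $\hpsi\pto\spsi$. Replacing $\hpsi$ by $\spsi$ turns
$\hat\Sigma$ into $\hat Q(K^{-1}\sum_kZ_kZ_k^\top)\hat Q$, and moves its $(a,b)$
entry by at most $2\hat Q^{aa}\hat Q^{bb}\|\hpsi-\spsi\|_\infty$. Therefore
$\hat\Sigma\pto Q\Gamma Q=\Sigma$.

\paragraph{Normality.}
Fix $t\in\mathbb R^{\cA}$. The centered variable $U_m:=t^\top(Z(m)-\E Z(m))$ is
bounded by $2\|t\|_1$, and its variance $v(m)$ tends to $t^\top\Gamma t$ by
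bounded convergence. Taylor's formula gives, uniformly in $m$,
\[
\E\exp(iU_m/\sqrt K)=\exp\big(-v(m)/(2K)\big)+O(K^{-3/2}).
\]
Put $B:=\E[S\mid\bn]$ and multiply these expressions over $m=n_1,\dots,n_K$. The
errors at most add up, since all factors have modulus at most one. By
\eqref{eq:avg},
\begin{equation}\label{eq:cf}
\E\big[\exp(it^\top(S-B))\mid\bn\big]
=\exp\Big(-\frac1{2K}\sum_kv(n_k)\Big)+O(K^{-1/2})
\xrightarrow{\ L^1\ }\exp(-t^\top\Gamma t/2).
\end{equation}

Everything so far holds under either convention. With filled arms, each planned
arm reports a rate whose mean, given the triple and the arm sizes, is $\psi^a$.
So $\E Z(m)=\E W=0$ by \eqref{eq:W}, and $B=0$. Taking expectations in
\eqref{eq:cf} gives $S\dto\cN(0,\Gamma)$, and Slutsky's lemma in \eqref{eq:ratio}
completes the proof. \qed

\subsection{Proof of Proposition~\ref{prp:dropped}}\label{app:dropped}

Only the last paragraph of Appendix~\ref{app:main} changes. Given the triple, arm
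$a$ of a study of size $m$ is nonempty with probability $M^a(1-(1-e^a)^m)$, and
its rate then has mean $\psi^a$. By \eqref{eq:W},
\[
\E Z^a(m)=\E\big[(1-(1-e^a)^m)W^a\big]=\delta^a(m),
\qquad\text{so that}\qquad\hat QB=\sqrt K\bbeta.
\]
Hence $\sqrt K(\hpsi-\spsi-\bbeta)=\hat Q(S-B)\dto\cN(0,\Sigma)$ by
\eqref{eq:cf}, and $\bbeta$ may be omitted if $\sqrt K\bbeta\pto0$.

Conversely, suppose that $\hat QS\dto\cN(0,\Sigma)$. Since $Q$ is invertible,
$S\dto\cN(0,\Gamma)$. Multiplying \eqref{eq:cf} by $\exp(it^\top B)$, which is a
function of $\bn$, and taking expectations gives
\[
\E\exp(it^\top S)=\exp(-t^\top\Gamma t/2)\,\E\exp(it^\top B)+o(1).
\]
So $\E\exp(it^\top B)\to1$ for every $t$. This means that $B\pto0$, and hence
$\sqrt K\bbeta\pto0$. \qed

\subsection{Proof of Corollary~\ref{cor:suff}}\label{app:cor}

Under (i), $\delta^a(m)=-\E[M^a(1-e^a)^m]\,\E[\psi^a-\psi^{*a}]=0$, so
$\bbeta=0$.

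For (ii), deleting $d<L$ of $L$ numbers in $[0,1]$ changes their mean by at most
$d/L$. With probability tending to one, the two versions of $\hat\psi^a$ thus
differ by at most $D/|\{k:e_k^a>0\}|$. This is $o_{\mathrm p}(K^{-1/2})$, so the
claim follows from Proposition~\ref{prp:main}.

Finally, given the triples, each planned arm is empty with probability at most
$(1-\ve\eta_K)^n$. Thus $\E D\le|\cA|K\exp(-\ve n\eta_K)$, and (iii) implies (ii)
by Markov's inequality. \qed

\subsection{Proof of Proposition~\ref{prp:sharp}}\label{app:sharp}

Let $P$ be deterministic and let $\xi\sim\mathrm{Ber}(1/2)$. Set
$\mu(0,\cdot)=1/2$ and $\mu(1,\cdot)=\xi$. Let $e^1=\ve$ if $\xi=1$ and
$e^1=1-\ve$ otherwise, with $e^0=1-e^1$. Both assumptions hold, because
$e^0,e^1\ge\ve$ and $M^0$, $M^1$, $P$ are constant. Here $W^1=\xi-1/2$, so
\eqref{eq:beta} reads
\[
\beta^1=-\frac{V-V'}{4|\cK^1|},\qquad\text{where}\quad
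V:=\sum_k(1-\ve)^{n_k},\quad V':=\sum_k\ve^{n_k}.
\]
Write $\lambda:=n/K$. If $\sqrt K\exp(-\ve\lambda)\to0$,
Corollary~\ref{cor:suff} applies. Otherwise, pass to a subsequence along which
this quantity is bounded away from zero. Then $\lambda=O(\log K)$, and
\[
\E V=K(1-\ve/K)^n\sim K\exp(-\ve\lambda)\to\infty,
\qquad
\E V'\le K\exp(-(1-\ve)\lambda)=o(\E V).
\]
The terms of $V$ lie in $[0,1]$. They have nonpositive covariances, since for
$k\ne\ell$,
\[
\E\big[(1-\ve)^{n_k+n_\ell}\big]=(1-2\ve/K)^n\le(1-\ve/K)^{2n}.
\]
Hence $\Var V\le\E V$ and $V/\E V\pto1$. As $|\cK^1|/K\pto1$, we obtain
\[
\sqrt K\beta^1=-\tfrac14\sqrt K\exp(-\ve\lambda)\,(1+o_{\mathrm p}(1)).
\]
This does not tend to zero in probability, so Proposition~\ref{prp:dropped} rules
out the convergence of $\sqrt K(\hpsi-\spsi)$ to $\cN(0,\Sigma)$. For $\ve=1/4$
and $n=\lceil K\log K\rceil$, the right-hand side is
$-\tfrac14K^{1/4}(1+o_{\mathrm p}(1))$, while
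$\sqrt K(\hat\psi^1-\psi^{*1}-\beta^1)$ is bounded in probability. The last claim
follows. \qed

\end{document}
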